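# Simulating Multi-Pass Streaming Algorithms using Conditional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouleakis, Tzamos and Zampetakis proposed conditional sampling as a model of computation and observed that its algorithms can be run on data streams. We prove a converse. Consider any problem whose input is a subset of a domain of size $N$, including approximation, search and promise problems. Suppose that a deterministic algorithm solves it with $p$ passes and $s$ bits on insertion-only streams of length $\mathrm{poly}(N)$ in which items may repeat. Then $\mathrm{poly}(p,s,\log N)$ conditional samples also solve it. The dependence on $s$ can be made nearly linear.

It follows that, for all such problems, deterministic multi-pass streaming is polynomially equivalent to adaptive group testing. Conditional sampling is polynomially equivalent to randomized streaming in which the order of the stream may depend on the random seed. The second equivalence fails if the order is fixed in advance. We also simulate arbitrary deterministic one-pass algorithms, up to a $1\pm\varepsilon$ reweighting of their input.

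## 1 Introduction

Suppose that you are given a long log of locations, many recorded more than once, and you want to estimate the weight of their minimum spanning tree. One option is to scan the log a few times with a small memory. Another is to load it into a database and repeatedly ask for a random location satisfying a condition of your choice.

The second kind of access is called *conditional sampling* [CFGM13, CRS14]. Gouleakis, Tzamos and Zampetakis [GTZ17] made it a computational model and used it for $k$-means clustering and Euclidean minimum spanning trees. Since a conditional sample is easy to draw in the streaming, parallel and distributed settings, they proposed the model as a generic way to design algorithms for all three. They also asked for its powers and limitations.

The basic question is how much one loses by designing algorithms this way. A sampler sees polylogarithmically many points. A streaming algorithm sees every point, and in each pass it can use what it has learned about the order of the stream. We show that for deterministic algorithms this advantage is at most polynomial, whenever the valid answers depend only on the set of distinct items. This has consequences for other models.

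**Streaming with deletions:** A deterministic insertion-only algorithm for such a problem can be made to handle deletions, with polynomial overhead in passes and space.

**Distributed computing:** The same algorithm can be run on data spread over many machines, with each machine only reporting points from specified sets.

**Lower bounds:** Up to a polynomial, every deterministic multi-pass lower bound for such a problem has a proof by an adversary against queries.

### 1.1 Previous Work

#### 1.1.1 Characterizations of streaming algorithms

Li, Nguyen and Woodruff [LNW14] reduced turnstile algorithms to linear sketches, and [AHLW16] extended this to several passes. These reductions use deletions and extremely long streams. Kallaugher and Price [KP20] showed that the equivalence can fail for short streams. Without deletions, Feldman et al. [FMS+10] converted deterministic one-pass algorithms for total symmetric functions into mergeable summaries. They proved that this is impossible for promise problems and for problems with several valid answers.

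#### 1.1.2 Lifting theorems

Let $f$ be a total Boolean function of a set. Knop, Lovett, McGuire and Yuan [KLMY21] showed that a deterministic two-party protocol of cost $C$ for $f(A\cup B)$ yields a decision tree for $f$ with $O(C^3\log N)$ emptiness tests. Bhattacharya et al. [BBC+26] obtained a polynomial relation even for randomized and quantum protocols. So our equivalences are known for total Boolean functions.

Two-party lifting is false for approximation problems. Two parties can deterministically approximate $|A\cup B|$ within a factor $2$ by exchanging $|A|$ and $|B|$, whereas a decision tree needs $\Omega(N)$ emptiness tests. To our knowledge, no characterization was known for general approximation, search or promise problems.

#### 1.1.3 Lower bounds for particular problems

Assadi, Chen and Sun [ACS22] proved a deterministic one-pass lower bound for graph coloring, and Stoeckl [Sto23] proved one for finding a missing item. The adversary of [ACS22] uses a compression lemma to show that a memory state excludes few items, and continues the stream on the excluded items. The counting step of our Lemma 1 is a version of that lemma. Such adversaries do not directly extend to a second pass, because by then the stream has been chosen. For streams with repeated edges, multi-pass lower bounds are known for coloring with tight palettes [BCG20, AKM22].

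### 1.2 Our Contribution

Our main result, Theorem 1, simulates every deterministic $p$-pass, $s$-bit algorithm. For any $\zeta\in(0,1]$, the simulator makes
$$O\big((ps)^{\zeta}\,p^4 s\log^{10}N\big)$$
queries to an unknown set $X$. It returns the final state of the algorithm on some stream of length $N^{O(1/\zeta)}$ whose set of items is exactly $X$. The stream is the same in all passes. The simulator is deterministic, and it works even if the oracle returns arbitrary points instead of random ones.

We use two building blocks:

a. Show that a dense family of subsets of a sample can *absorb* almost every unsampled point, Section 3.1.

b. Find such a sample deterministically, Section 3.2.

Reserving flexible pieces that later take in leftover points is the absorption method of [RRS06]. Resampling among the points that remain unhandled goes back to Clarkson [Cla95]. The main new step is a hierarchy of pieces that keeps a place for every unseen point through all passes, within polynomial stream length.

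Section 5 derives the two equivalences. As an example, it shows that deterministic semi-streaming coloring of $v$-vertex graphs with repeated edges needs $v^{\Omega(1)}$ passes, even with $v/2$ colors. Section 6 treats one-pass algorithms for problems such as $k$-means, where multiplicities matter. Section 7 shows that our condition on randomized algorithms cannot be dropped.

Our simulations bound the number of queries. Unlike [GTZ17], we do not bound the running time or the circuit size of a query.

## 2 Model and Preliminaries

**Notation.** The domain $\Omega$ has size $N\ge2$, and the input is a nonempty set $X\subseteq\Omega$. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. A *set problem* specifies a nonempty set of valid outputs for every $X$. A promise is modeled by allowing every output on the inputs that violate it.

### 2.1 Conditional Sampling

For $S\subseteq\Omega$, the oracle $\mathrm{Cond}(S)$ returns a uniformly random point of $X\cap S$. The weaker *point in set* oracle $\mathrm{EP}(S)$ of [GTZ17] returns an arbitrary point of $X\cap S$. Both return $\bot$ if there is no such point.

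One $\mathrm{Cond}$ query implements $\mathrm{EP}$. By binary search, so do $O(\log N)$ *group tests*, which only report whether $X\cap S$ is empty.

### 2.2 Streaming Algorithms

A *stream for $X$* is a word whose set of letters is exactly $X$. For $p,s\ge1$, a deterministic *$(p,s)$-algorithm* for length $T$ has at most $2^s$ states and reads the same word of length $T$ from left to right $p$ times. Each new state is an arbitrary function of the old state, the letter, the position and the pass number. The output is a function of the final state.

A randomized algorithm is a distribution over deterministic ones. It is *order-robust* if, for every $X$,
$$\Pr[\text{the output is valid on every length-}T\text{ stream for }X]\ge 2/3 .$$
Thus the data are fixed in advance, while the order and the repetitions may depend on the seed. Deterministic algorithms are order-robust. So is any correct algorithm whose output depends only on $X$ and the seed, such as a min-hash sketch.

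## 3 Basic Primitives

### 3.1 Absorbing a Point

A *sample* is a sequence $P=(y_1,\dots,y_{3m})$ of points. For $I\subseteq[3m]$, let $y_I=\{y_i:i\in I\}$. Let $\mathcal W$ be a family of subsets of $\Omega$.

- The *density* of $\mathcal W$ in $P$ is the fraction of $m$-element sets $I\subseteq[3m]$ with $y_I\in\mathcal W$.
- A point $x$ is *absorbed* if $y_I\cup\{x\}\in\mathcal W$ for some $I$ of size $m-1$. We write $A_P(\mathcal W)$ for the set of absorbed points.

The absorbing set has only one point from outside the sample. This is essential, since only sampled points will be known to lie in $X$.

**Lemma 1.** *Fix $\mathcal W$ and $\lambda,\kappa>0$. Let $P$ consist of independent draws from a distribution $\mu$. The probability that $\mathcal W$ has density at least $e^{-\lambda}$ in $P$ and that $\mu(\Omega\setminus A_P(\mathcal W))>\kappa$ is at most $e^{3\lambda-\kappa m/2}$.*

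*Proof.* Let $\pi$ be a uniformly random permutation of $[3m]$. Call $t\in\{2m+1,\dots,3m\}$ a *miss* if no $m$-element set $I\subseteq\pi([t])$ has $\pi(t)\in I$ and $y_I\in\mathcal W$. Let $M$ be the number of misses, and put $\phi(P)=\mathbb E_\pi e^{-M}$.

First fix a $P$ in which the density is at least $e^{-\lambda}$. The event $E=\{y_{\pi([m])}\in\mathcal W\}$ then has probability at least $e^{-\lambda}$. Fix $t$ and let $Q=\pi([t])$. Let $u$ be the fraction of indices of $Q$ that lie in no $m$-element set $I\subseteq Q$ with $y_I\in\mathcal W$. Given $Q$, the set $\pi([m])$ is a uniform $m$-element subset of $Q$, so
$$\Pr[E\mid Q]\le(1-u)^m\le e^{-mu}.$$
Hence $\mathbb E[e^{mu}\mid E]\le e^\lambda$, and Jensen's inequality gives $\mathbb E[u\mid E]\le\lambda/m$.

Given $Q$ and $\pi([m])$, the index $\pi(t)$ is uniform among $t-m\ge t/2$ indices. So $t$ is a miss with probability at most $2u$. Summing over $t$ gives $\mathbb E[M\mid E]\le2\lambda$. By Jensen's inequality again,
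$$\phi(P)\ge e^{-3\lambda}. \tag{1}$$

Now fix $\pi$ and reveal the random sample in the order $\pi$. Let $a_t$ be the probability of a miss at $t$, given the earlier draws. A point that causes no miss is absorbed, so $a_t\ge\mu(\Omega\setminus A_P(\mathcal W))$. The conditional expectation of $e^{-\mathbf 1[t\text{ is a miss}]}$ is $1-(1-1/e)a_t\le e^{-a_t/2}$. Therefore $\mathbb E\exp(\sum_t a_t/2-M)\le1$. Averaging over $\pi$,
$$\mathbb E_P\Big[\phi(P)\,e^{m\mu(\Omega\setminus A_P(\mathcal W))/2}\Big]\le1 .$$
The lemma follows from (1) and Markov's inequality. ∎

### 3.2 Deterministic Sampling

This primitive receives a set $Z\subseteq\Omega$, a known point $x_0\in X$, and a list of at most $e^{3\lambda}$ families. We assume $0<\kappa\le1$ and $m\ge24\lambda/\kappa$. Call a sample *bad* if some listed family has density at least $e^{-\lambda}$ in it and leaves more than $\kappa|Z|$ points of $Z$ unabsorbed.

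We want a sample from $X$ that is not bad, although $Z$ need not be contained in $X$. We use conditional expectations. Let $f(y_1,\dots,y_t)$ be the probability that the sample is bad when its remaining entries are drawn uniformly from $Z$. By Lemma 1, the initial value of $f$ is at most $e^{6\lambda-\kappa m/2}\le e^{-\kappa m/4}$.

Having chosen $y_1,\dots,y_t$, we query $\mathrm{EP}(S)$ for
$$S=\{y\in Z: f(y_1,\dots,y_t,y)\le(1+\kappa/13)\,f(y_1,\dots,y_t)\}.$$
Markov's inequality gives $|S|\ge\kappa|Z|/14$. If the oracle returns a point, we take it as $y_{t+1}$. Otherwise we delete $S$ from $Z$ and start again with the smaller $Z$. There are $O(\log N/\kappa)$ restarts.

If we obtain $3m$ points, then $f\le e^{3\kappa m/13-\kappa m/4}<1$, so the sample is not bad. If $Z$ becomes empty, we return $(x_0,\dots,x_0)$. We have proved the following.

**Lemma 2.** *With $O(m\log N/\kappa)$ queries to $\mathrm{EP}$, one can deterministically find a set $Z'$ with $Z\cap X\subseteq Z'\subseteq Z$ and a sample $P\in X^{3m}$ with the following property. Every listed family $\mathcal W$ of density at least $e^{-\lambda}$ in $P$ satisfies $|Z'\setminus A_P(\mathcal W)|\le\kappa|Z'|$.*

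## 4 Multi-Pass Streaming

Fix a deterministic $(p,s)$-algorithm. The simulator cannot write down a stream for $X$. Instead, it *commits* to the states of the algorithm at certain positions and leaves the words between them undecided. In the end, every point of $X$ must fit into many of these gaps.

A later pass can destroy the gaps on which a point relied. We then *promote* the point and merge some old gaps into larger ones for it. Merging everywhere in every pass would need length exponential in $p$. We therefore merge only a small fraction of the gaps at a time, and we show that each point is promoted few times.

### 4.1 Layout of the Stream

If $ps\ge N$, we can list $X$ with $N+1$ queries and run the algorithm on any stream for $X$. So assume $ps<N$. For $\zeta\in(0,1]$ and a large absolute constant $C$, set
$$\beta=\max\{2,(ps\log N)^{\zeta/2}\},\qquad J=\lfloor\log_\beta N\rfloor+1,\qquad \kappa=\frac1{8\beta pJ^2},$$
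$$\lambda=C(ps+\log^2N),\qquad m=\lceil24\lambda/\kappa\rceil,\qquad b=8Jm,$$
$$L=\lceil2N+8p^2\ln(2N)\rceil,\qquad T=JL\big((p+1)b\big)^J .$$
Note that $\beta\le N$ and $\ln T=O(\log N\cdot\log(CN))$. So $T\le e^\lambda$ when $C$ is large enough.

We divide the $T$ positions into $J$ consecutive *regions*, and each region into $L$ *trees* of height $J$. A node of height $0$ is a single position. A node of height $h\ge1$ is an interval made of $p+1$ consecutive *groups*. Each group consists of $b$ consecutive nodes of height $h-1$.

In each pass the simulator *visits* the regions from left to right. Initially all nodes are *live*. At a visit, every live node of positive height in the region picks one of its unsealed groups. Nodes inside a picked group cease to be live. Every node that stays live *seals* the group it picked.

A sealed group of a live node of height $h$ is a *block of height $h$*. After $i$ visits, every live node of positive height has one block from each visit. It also has $p+1-i\ge1$ unsealed groups, each made of $b$ live nodes.

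The blocks and the live leaves partition the region, and we call them *pieces*. Each visit coarsens this partition. At visit $i$, the simulator commits to the pass-$i$ state at both ends of every piece. Hence the ends of the current pieces have committed states for all visits so far.

Consider an interval that is a union of pieces, after $i$ visits to its region. A word *fits* the interval if, in each of the passes $1,\dots,i$, it leads from the committed left state to the committed right state. Fitting words for adjacent intervals concatenate to a fitting word.

Let $H\subseteq X$ be the set of points returned by the oracle so far, starting with $x_0=\mathrm{EP}(\Omega)$. We maintain the invariant
$$\text{every piece has a fitting word over } H. \tag{2}$$
It holds before the first visit, when all words fit.

A piece or live node *accepts* $x$ if it has a fitting word over $H\cup\{x\}$ that contains $x$. By (2), a live node accepts $x$ whenever a piece or live node inside it does.

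### 4.2 The Simulator

We keep a set $U\supseteq X$ of candidates, initially $\Omega$. Each candidate has a *level*, initially $1$, which is shared by all regions. Visit $i$ to a region has five steps.

1. **Form cohorts.** For $h\in[J]$, the *new cohort* of level $h$ consists of the candidates of level $h$ that did not have this level at the start of the previous visit to this region. For $i=1$, it consists of all candidates of level $h$. Every other candidate stays in its old cohort for this region.

2. **Seal groups.** Call $x$ *eligible* for an unsealed group $G$ of a live node if at least $m$ of the $b$ nodes of $G$ accept $x$. Make the picks as specified in Section 4.4.

   For each new block $G$ and each $W\subseteq\Omega$ with $|W|\le m$, fix a word $w_G(W)$ as follows. Assign the eligible points of $W$ to distinct nodes of $G$ that accept them, and use the corresponding words there. Fill the other nodes using (2). Then $w_G(W)$ is a word over $H\cup W$, it contains every eligible point of $W$, and it respects the commitments of passes $1,\dots,i-1$.

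   Eligibility for $G$ and the map $w_G$ never change afterwards. At any time, let
   $$\mathcal W_G=\{W: |W|\le m,\ w_G(W)\text{ fits }G\}.$$
   This family starts with all sets of size at most $m$ and shrinks as commitments are added.

3. **Sample.** For each $h\in[J]$, apply Lemma 2 to the new cohort $Z$ of level $h$. The list consists of all families that could ever occur as $\mathcal W_G$ for a new block $G$ of height $h$. Such a family is determined by $G$, a number of passes, and the states at the ends of $G$. So the list has at most $Tp\,2^{2ps}\le e^{3\lambda}$ members.

   Remove $Z\setminus Z'$ from $U$ and replace the cohort by $Z'$. Attach this cohort and its sample to all new blocks of height $h$.

4. **Commit.** Process the pieces from left to right, starting in the state in which the preceding visit ended. The very first visit starts in the initial state. At a live leaf, feed $x_0$ to the algorithm. At a block $G$ with sample $P$, commit to the exit state that leaves $\mathcal W_G$ with the largest density in $P$.

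5. **Promote.** The cohort of a candidate $x$ of level $h$ has one block $G$ in each live node of height $h$. Let $P$ be its sample. We say that $x$ *fails* if $x\notin A_P(\mathcal W_G)$ for more than a $1/(8J)$ fraction of these blocks. Increase by one the level of every candidate that fails.

In Step 4, each set in $\mathcal W_G$ leads to one of at most $2^s$ exit states. So the density drops by a factor of at most $2^s$ per pass and stays at least $2^{-ps}\ge e^{-\lambda}$. In particular, some word $w_G(y_I)$ fits $G$. A live leaf has been fed $x_0$ in every pass. This proves (2).

The definitions also give, for a block $G$ with sample $P$,
$$x\text{ is eligible for }G\ \text{ and }\ x\in A_P(\mathcal W_G)\quad\Longrightarrow\quad G\text{ accepts }x. \tag{3}$$

### 4.3 Bounding the Number of Promotions

**Lemma 3.** *No candidate reaches level $J+1$.*

*Proof.* Run the simulator until it ends or some candidate reaches level $J+1$. Let $N_h$ be the number of points that ever have level $h$.

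Consider a cohort $Z'$, as returned in Step 3. By Lemma 2, each of its blocks always leaves at most $\kappa|Z'|$ of its points unabsorbed. By averaging, at most $8J\kappa|Z'|$ points fail in this cohort at any one visit.

Levels never decrease, so the cohorts of level $h$ in one region are disjoint and have total size at most $N_h$. There are $pJ$ visits in all. Therefore
$$N_{h+1}\le pJ\cdot8J\kappa\,N_h=N_h/\beta .$$
This gives $N_{J+1}\le N/\beta^J<1$. ∎

### 4.4 Choosing the Groups

For a candidate $x$, let $\mathrm{el}_i(x)$ be the fraction of the blocks of its cohort for which it is eligible, after the sealing at visit $i$ to the region.

Suppose that all picks at this visit are uniform and independent. Every tree contributes the same fixed number of blocks to the cohort. So $\mathrm{el}_i(x)$ is an average of $L$ independent variables in $[0,1]$, and Hoeffding's inequality gives
$$\Pr\Big[\mathrm{el}_i(x)<\mathbb E\,\mathrm{el}_i(x)-\frac1{4p}\Big]\le e^{-L/(8p^2)}\le\frac1{2N}.$$
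Hence some choice of picks satisfies
$$\mathrm{el}_i(x)\ge\mathbb E\,\mathrm{el}_i(x)-\frac1{4p}\qquad\text{for all }x\in U. \tag{4}$$
The simulator makes the first such choice. This needs no queries.

**Lemma 4.** *Suppose that the candidate $x$ has level $h$ at the start of visit $i$ to a region, and did not fail at any earlier visit to that region. Then*
$$\mathrm{el}_i(x)\ge1-\frac{h-1}{4J}-\frac i{4p}.$$

*Proof.* We use induction on $i$. Before the first visit every node accepts every point, so $\mathrm{el}_1(x)=1$. For $i>1$, let $h'\le h$ be the level of $x$ at the start of visit $i-1$.

If $h'=h$, then $x$ stays in its cohort. All live nodes of height $h$ survive with the same probability, so $\mathbb E\,\mathrm{el}_i(x)=\mathrm{el}_{i-1}(x)$. Now apply (4).

Suppose that $h'<h$, and put $a=\mathrm{el}_{i-1}(x)-1/(8J)$. Since $x$ did not fail at visit $i-1$, (3) shows that at least an $a$ fraction of the live nodes of height $h'$ accept $x$ just before visit $i$. The same holds at height $h-1\ge h'$, because all live nodes of that height contain equally many live nodes of height $h'$.

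The live nodes of height $h-1$ are partitioned into the unsealed groups of the live nodes of height $h$. In a group for which $x$ is not eligible, less than an $m/b$ fraction of the nodes accept $x$. So $x$ is eligible for at least an $a-m/b$ fraction of these groups. Each of them is sealed with the same probability, and hence
$$\mathbb E\,\mathrm{el}_i(x)\ge a-\frac mb=\mathrm{el}_{i-1}(x)-\frac1{4J}.$$
Since $h\ge h'+1$, inequality (4) completes the induction. ∎

### 4.5 Assembling the Stream

The simulator returns the last committed state of pass $p$. We show that some stream for $X$ leads to this state.

Let $x\in X$. It is never removed from $U$. By Lemma 3 it fails at most $J-1$ times, so there is a region in which it never fails. By Lemma 4 and (3), after the last visit to that region, the fraction of the blocks of its cohort that accept $x$ is at least
$$1-\frac{J-1}{4J}-\frac14-\frac1{8J}>\frac12 .$$
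Every tree still has a live node of every height, so this cohort has at least $L\ge2N$ blocks. Thus at least $N$ of the final pieces accept $x$.

We can therefore assign the points of $X$ greedily to distinct pieces that accept them. Put the corresponding words in those pieces, and fill the others using (2). The resulting word contains every point of $X$ and no other point. It respects every commitment in every pass.

It remains to count. Lemma 2 is applied $pJ^2$ times, so the number of queries is
$$O\big(pJ^2\lambda\log N/\kappa^2\big)=O\big(\beta^2p^4s\log^9N\big).$$
Also $(p+1)b=(2ps\log N)^{O(1)}=\beta^{O(1/\zeta)}$ and $\beta^J\le N^2$, so $T=N^{O(1/\zeta)}$. For any greater length we append copies of $x_0$, which the simulator processes explicitly. We obtain our main result.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\zeta\in(0,1]$ and $T\ge N^{C_0/\zeta}$. For every deterministic $(p,s)$-algorithm for length $T$, there is a deterministic procedure that, for every nonempty $X\subseteq\Omega$, makes*
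$$O\big((ps)^\zeta\,p^4s\log^{10}N\big)$$
*queries to $\mathrm{EP}$ and returns the final state of the algorithm on some length-$T$ stream for $X$.*

**Remark 1.** Length at least $N$ is necessary. Suppose that $|X|\le N/2$ is promised and we must name a point outside $X$. Deterministically this takes $\Omega(N)$ queries, since an adversary can return a point for every nonempty query and finally add our answer to $X$. On streams of length $N-1$, the standard binary search on counts takes $O(\log N)$ passes and bits.

## 5 Equivalence of the Models

Fix a set problem. We compare four quantities, each taken to be at least $1$.

- $Q$ is the least number of $\mathrm{Cond}$ queries that solves the problem with probability $2/3$.
- $Q_{\det}$ is the least number of $\mathrm{EP}$ queries that solves it deterministically.
- $S$ is the least product $ps$ for which order-robust $(p,s)$-algorithms exist for all lengths.
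- $S_{\det}$ is the same quantity for deterministic algorithms.

**Corollary 1.** *For every set problem,*
$$S=O(Q^2\log N)\qquad\text{and}\qquad Q=O(S^4\log^{10}N).$$
*The same relations hold between $S_{\det}$ and $Q_{\det}$. With exponent $5$ in place of $4$, the query bounds need a streaming algorithm only for the length $\lceil N^{C_0}\rceil$.*

*Proof.* The first bound is the observation of [GTZ17]. Use one pass per query and store the answers. Answer a query by the least matching point in an order on $\Omega$, which is fixed for $\mathrm{EP}$ and freshly random for $\mathrm{Cond}$. The output depends only on $X$ and the seed.

Conversely, draw the seed of the streaming algorithm and apply Theorem 1 to the resulting deterministic algorithm. With probability at least $2/3$ it is correct on every stream for $X$, including the one that the theorem provides. Take $\zeta=1/\log N$ for exponent $4$, listing $X$ outright if $ps\ge N$. Take $\zeta=1$ for exponent $5$. ∎

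An $\mathrm{EP}$ query costs $O(\log N)$ bits per machine on distributed data. It can also be answered by binary search on counts in a polynomial-length stream with deletions, provided the final multiplicities are nonnegative. This gives the two algorithmic consequences in the introduction. The next corollary illustrates lower bounds.

**Corollary 2.** *Suppose that a deterministic $(p,s)$-algorithm properly colors every $v$-vertex graph of maximum degree at most $\Delta$ with at most $v/2$ colors, on edge streams of length $\lceil v^{2C_0/\zeta}\rceil$ with repetitions. Then*
$$p^{4+\zeta}s^{1+\zeta}=\Omega(v\Delta/\log^{10}v).$$

*Proof.* By Theorem 1, it suffices to show $Q_{\det}\ge v\Delta/4$. Call a vertex *free* while it has fewer than $\Delta$ revealed edges. The adversary answers a query with a revealed edge if it contains one. Otherwise it reveals a pair of free vertices from the query, or answers $\bot$ if there is none.

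After fewer than $v\Delta/4$ queries, more than $v/2$ vertices are free. Two of them receive the same color. The revealed graph together with this pair has maximum degree at most $\Delta$ and agrees with all answers, and the coloring is not proper for it. ∎

For $\Delta=v^{\Omega(1)}$ and a small constant $\zeta$, space $\tilde O(v)$ therefore requires $v^{\Omega(1)}$ passes. Without repetitions, $O(\log\Delta)$ passes give $O(\Delta)$ colors in that space [ACS22].

**Remark 2.** For problems that are stable under small perturbations, such as approximating the Euclidean minimum spanning tree weight, repetitions are no restriction. Shift the $t$-th item by $t$ steps of a much finer grid. This makes all items distinct, so Theorem 1 also applies to algorithms that assume distinct points.

## 6 Problems with Multiplicities

The $k$-means cost changes when points are repeated unevenly. For one pass, we now show that the simulated stream can repeat all points almost equally often. This section uses its own parameters.

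We need the robust sunflower lemma [ALWZ20, Rao20]; see also [BCW21, Theorem 3]. A random subset *of rate $\alpha$* contains each point independently with probability $\alpha$.

**Fact 1.** *There is a constant $C_1\ge1$ such that the following holds for $c\ge2$ and $\alpha,\eta\in(0,1/2]$. Let $\mathcal F$ consist of at least $(C_1\log(c/\eta)/\alpha)^c$ sets of size $c$. Then some proper subset $F_0$ of a member of $\mathcal F$ satisfies $\Pr[\exists F\in\mathcal F:F\subseteq F_0\cup W]\ge1-\eta$, where $W$ has rate $\alpha$.*

For $\varepsilon\in(0,1/2]$, set
$$B=\lceil16N/\varepsilon\rceil,\qquad K=\lceil100B\ln(4N)/\varepsilon^2\rceil,\qquad T=4NK.$$
Fix a deterministic one-pass $s$-bit algorithm that reads at most $T$ letters, and set
$$c=\lceil2s+3\log T\rceil+10,\qquad \eta^{-1}=4(B+1)2^s(N+1)^c,\qquad D=C_1\log(c/\eta),\qquad M=16cD.$$

### 6.1 Transitions that a Fresh Sample Can Realize

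Fix a set $R$. Call $W\subseteq\Omega$ *good* for $(t,\sigma,\tau)$ if there is a word of length $B$ over $W\cup R$ with two properties:

- it leads from state $\sigma$ at time $t$ to state $\tau$;
- it has at most $c$ letters outside $W$, each occurring once.

The next proof uses the closure operation of Razborov [Raz85], in the probabilistic form of [CKR20].

**Lemma 5.** *Let $Y\subseteq\Omega$ and $0<\alpha\le1/2$, and let $R\subseteq Y$ have rate $\alpha/(2D)$. With probability at least $1-2^{-10}/T$, either $|R|<c$ or the following holds. For every $t\le T-B$ and every $\sigma$, there is a $\tau$ such that a fresh $W\subseteq Y$ of rate $\alpha$ is good for $(t,\sigma,\tau)$ with probability at least $3/4$.*

*Proof.* Fix $t$ and $\sigma$. For $0\le i\le B$ and each state $\tau$, we build a family $\mathcal F_{i,\tau}$ of subsets of $Y$ of size at most $c$. Start with $\varnothing\in\mathcal F_{0,\sigma}$. Add sets one at a time by the following rules until nothing changes.

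(a) Suppose that $i<B$, $F\in\mathcal F_{i,\tau}$, $|F|<c$ and $x\in Y\setminus F$. If $x$ takes $\tau$ to $\tau'$ at time $t+i$, add $F\cup\{x\}$ to $\mathcal F_{i+1,\tau'}$.

(b) If $|F_0|\le c$ and $\Pr_W[\exists F\in\mathcal F_{i,\tau}:F\subseteq F_0\cup W]\ge1-\eta$, add $F_0$ to $\mathcal F_{i,\tau}$.

There are at most $1/(4\eta)$ additions. So with probability at least $3/4$, a single $W$ satisfies the event in every use of (b). For such a $W$, induction on the additions shows the following. If $F\in\mathcal F_{i,\tau}$, then some word of length $i$ over $W\cup F$ leads from $\sigma$ to $\tau$ and uses each letter outside $W$ at most once.

By Fact 1 and rule (b), each family has fewer than $(D/\alpha)^c$ inclusion-minimal members of size $c$. The families do not depend on $R$. So the probability that $R$ contains such a member, for any $t,\sigma,i,\tau$, is at most $T^24^s2^{-c}\le2^{-10}/T$.

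Suppose that $R$ contains none and that $|R|\ge c$. Start from $F=\varnothing$ and apply (a) $B$ times with points of $R\setminus F$. Whenever $|F|=c$, replace $F$ by a proper subset in the same family. We end with a subset of $R$ in some $\mathcal F_{B,\tau}$, which proves the lemma. ∎

### 6.2 Balancing the Multiplicities

We keep an estimate $f(x)$, initially $0$, of the number of copies of each $x\in\Omega$ delivered so far. Let $Y=\{x\in X:f(x)<K\}$. We also keep a bound $y$ on $|Y|$, initially $N$. To list a random subset of $Y$, we draw a random subset of $\{x:f(x)<K\}$ and call $\mathrm{EP}$ repeatedly, excluding the points found. Put
$$\Phi=\lceil96M\log N/\varepsilon\rceil+1,\qquad \gamma=1/(4\Phi).$$

While $y\ge2M$, set $\alpha=M/y$ and list a subset $R\subseteq Y$ of rate $\alpha/(2D)=8c/y$. If $|R|<c$, halve $y$. Otherwise run the following *phase*, during which $Y$ is held fixed.

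1. **Estimate.** For each triple $\theta=(t,\sigma,\tau)$ and each good $W\subseteq\Omega$, fix a witnessing word. Let $u_\theta(x,W)$ be the fraction of its positions that hold $x$, and let it be $0$ if $W$ is not good. For $W\subseteq Y$ of rate $\alpha$, define
   $$a_\theta=\Pr[W\text{ is good}],\qquad g_\theta(x)=\mathbb E\,u_\theta(x,W\cup\{x\}).$$
   List $O(c/\gamma^2)$ independent sets $W$, and compute the empirical averages $\hat a_\theta$ and $\hat g_\theta(x)$ for all $\theta$ and $x$.

2. **Advance.** Simulate $\ell=\lfloor\varepsilon K/(16\alpha B)\rfloor\ge1$ segments of length $B$. In each, move from the current $(t,\sigma)$ to the $\tau$ that maximizes $\hat a_\theta$. Add $\alpha B\hat g_\theta(x)/\hat a_\theta$ to $f(x)$ for every $x$ that had $f(x)<K$ when the phase began.

Once $y<2M$, list $Y$. Feed each $x\in Y$ to the algorithm $\lceil K-f(x)\rceil$ times, and add this number to $f(x)$.

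**Errors.** An iteration can go wrong in three ways: it halves $y$ although $|Y|>y/2$, the conclusion of Lemma 5 fails, or an estimate is off by more than $\gamma$. By the lemma and Chernoff bounds, each has probability at most $2^{-10}/T$. We abort if the length exceeds $T$, so there are at most $2T$ iterations. With probability at least $0.99$ none goes wrong, and we assume this from now on.

**Accuracy and length.** Every chosen triple has $a_\theta,\hat a_\theta\ge1/2$. Draw $W$ conditioned on being good. The expected number of positions at which the witnessing word uses $x\in Y$ as a member of $W$ is then $\alpha Bg_\theta(x)/a_\theta$. This differs from the amount added to $f(x)$ by at most $6\gamma\alpha B$. For $x\in X$, define $f^*(x)$ like $f(x)$, using these true values.

A phase raises $f(x)$ by at most $2\alpha B\ell\le\varepsilon K/8$, and it raises $|f(x)-f^*(x)|$ by at most $\gamma\varepsilon K$. So during the first $\Phi$ phases,
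$$f(x)\le K+\varepsilon K/8,\qquad |f(x)-f^*(x)|\le\varepsilon K/4,\qquad f^*(x)\le3K/2 .$$
Each segment adds at least $B-c\ge B/2$ to $\sum_x f^*(x)$, so a phase adds at least $\varepsilon Ky/(64M)$. While $y$ keeps one value, at most $y$ points receive these additions. Hence there are at most $96M/\varepsilon$ phases per value of $y$, and fewer than $\Phi$ in total.

Before any phase, and before the last step, the length is at most $2\sum_x f^*(x)\le3NK$. A phase or the last step adds at most $NK$. So the length never exceeds $T$.

**The stream.** Independently for each segment, draw $W$ conditioned on being good and use its witnessing word. The resulting word is over $X$ and follows all chosen states.

The number of uses of $x$ as a member of these sets, plus its uses in the last step, is a sum of independent variables in $[0,B]$ with mean $f^*(x)\le2K$. It deviates by more than $\varepsilon K/4$ with probability at most $2e^{-\varepsilon^2K/(96B)}\le1/(2N)$. So some outcome has no such deviation. The other uses of $x$ number at most one per segment, which is at most $T/B\le\varepsilon K/4$ in total. At the end $K\le f(x)\le K+\varepsilon K/8$, so every multiplicity is within $\varepsilon K$ of $K$.

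Until something goes wrong, each iteration makes $O(cM/\gamma^2)$ queries in expectation. Aborting at a large constant times the bound on the expected total gives the following.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. There is $K=O(N\log N/\varepsilon^3)$ such that the following holds for every deterministic one-pass $s$-bit algorithm on streams of length at most $4NK$. With $\mathrm{poly}(s,\log N,1/\varepsilon)$ conditional samples, one can find, with probability at least $2/3$, the length and final state of a stream for $X$ in which every point of $X$ occurs between $(1-\varepsilon)K$ and $(1+\varepsilon)K$ times.*

On such a stream, every choice of centers has $(1\pm\varepsilon)K$ times its $k$-means cost on $X$. So the approximation ratio is preserved up to a factor $\frac{1+\varepsilon}{1-\varepsilon}$. The same holds for any objective that sums a nonnegative cost over the points.

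## 7 Necessity of Order-Robustness

A randomized algorithm is often only required to succeed on each fixed stream. We show that Corollary 1 fails under this weaker requirement. The combination of low-degree extensions with polynomial lower bounds is borrowed from Gur and Rothblum [GR17]. We use two standard results [Raz87, Smo93].

**Fact 2.** *Over $\mathbb F_2$, the OR function has a random polynomial of degree $\lceil\log(1/\delta)\rceil$ that is correct on each input with probability at least $1-\delta$. For any constant $\delta<1/2$, such a polynomial for the majority of $d$ bits needs degree $\Omega(\sqrt d)$.*

### 7.1 The Problem

Let $h$ be a large integer and $d=h^h$. Let $\mathbb F$ be a field whose size $q$ is a power of two in $(2h^2,4h^2]$, and let $A\subseteq\mathbb F$ have size $h$. View $z\in\{0,1\}^d$ as a function on $A^h$. Let $f_z:\mathbb F^h\to\mathbb F$ be its extension of degree less than $h$ in each variable. Put
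$$D=q^h,\qquad E=d(q-1)\lceil\log(10d)\rceil,\qquad n=4DE=d^{O(1)},\qquad k=\lceil8\ln n\rceil .$$

Fix $n$ tuples, each of $k$ points of $\mathbb F^h$, such that every set of at most $7D/8$ points contains fewer than $2D$ of the tuples. Random tuples have this property with positive probability. Indeed, a given such set contains a random tuple with probability at most $1/n$, so the total failure probability is at most $2^D\binom n{2D}n^{-2D}<1$.

Let $\Omega=[n]\times\mathbb F^k$. For every $j\in[n]$, the set $X_z$ has one item, consisting of $j$ and the values of $f_z$ on the $j$-th tuple. The input is promised to be some $X_z$, and the task is to output the majority of $z$.

### 7.2 The Streaming Algorithm

The algorithm runs $E$ *epochs*. In each, it draws $O(\log E)$ uniform test points of $\mathbb F^h$. It then reads items until the tuples of this epoch have covered at least $13/16$ of the test points.

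Given the start of the epoch, the covered subsets of $\mathbb F^h$ form a fixed increasing chain. Apply Hoeffding's inequality to its last member of size below $3D/4$ and its first member of size above $7D/8$, where these exist. With probability at least $9/10$, all epochs have two properties:

- a completed epoch covers at least $3D/4$ points;
- an epoch covers at most $7D/8$ points before its last item.

By the second property, an epoch contains at most $2D$ distinct items. Since $n>2DE$, all $E$ epochs are completed.

In each epoch the algorithm also watches one target point, and records the value of $f_z$ there if it appears. Targets do not affect the epochs. To compute $f_z(a)$, it draws a uniform $u\in\mathbb F^h$ and uses the points $a+tu$, for $t\ne0$, as the targets of $q-1$ epochs.

Each target is uniform, so it is missed with probability at most $1/4$. With probability at least $1/2$, at least $(q-1)/2\ge h^2$ values are recorded. They determine $f_z$ on the line, and hence $f_z(a)$. The algorithm makes $\lceil\log(10d)\rceil$ attempts for each $a\in A^h$ and counts the ones. It succeeds with probability at least $4/5$ and uses $O(\log^3n)$ bits.

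### 7.3 The Query Lower Bound

Suppose that $Q$ conditional samples solve the problem. Implement each by binary search in a random order on $\Omega$. This gives a random decision tree with $Q'=O(Q\log N)$ group tests.

The values of $f_z$ are $\mathbb F_2$-linear in $z$. So membership of a given item in $X_z$ is a polynomial in $z$ of degree at most $k\log q\le\log N$. A group test is an OR of such polynomials. Replace each test using Fact 2 with $\delta=1/(100Q')$.

For each accepting leaf, multiply the polynomials or their complements along its path, and sum these products. The sum agrees with the tree whenever the polynomials on the true path are correct. It therefore computes majority with error at most $1/3+1/100$, and its degree is $O(Q'\log N\log Q')$. By Fact 2, $Q=n^{\Omega(1)}$. Together with Corollary 1, this proves the following.

**Theorem 3.** *For infinitely many $n$, there is a promise problem on $n$-point sets, with $\log N=O(\log n\log\log n)$, that has the following properties. A randomized one-pass algorithm with $O(\log^3n)$ bits solves it with probability at least $4/5$ on every fixed stream, with arbitrary repetitions. It requires $n^{\Omega(1)}$ conditional samples, and its order-robust streaming complexity $S$ is $n^{\Omega(1)}$.*

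## 8 Conclusions and Future Directions

For problems on sets, conditional sampling captures deterministic and order-robust multi-pass streaming up to polynomial factors. In terms of queries, the design method of [GTZ17] is therefore universal for these algorithms.

We leave three questions open. The first is whether Theorem 2 extends to many passes with polynomial overhead. The second is the best exponent of $p$ in Theorem 1. The third is which streaming algorithms can be simulated by queries with small circuits.
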